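# Graph conditions for the necessity of modular $\mathcal K$-monotonicity in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a network can be monotone, with respect to an arbitrary proper cone, when its components are not. We consider identical nodes $\dot x=f(x)+Bu$, $y=Cx$ with minimal variational dynamics, and all couplings on a directed graph whose gains lie between zero and a fixed bound. The answer depends on one motif: a path through three distinct vertices, each having both incoming and outgoing edges. If the graph contains the motif, these networks are all monotone only if the node is monotone up to the sign of its output, and a product cone then suffices. If it does not, every single-input single-output linear node with a simple dominant real pole of positive residue gives monotone networks under weak coupling, even when its impulse response changes sign.

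## I. Introduction

A system is monotone if its flow preserves the partial order induced by a cone. Stability and dissipativity of monotone systems can be certified by linear forms, which makes their analysis scalable [1]–[3]. The cone need not be an orthant, but finding it is difficult. Numerical methods exist [4], [5], yet the existence of a common invariant cone for a finite family of matrices is undecidable in general [6].

For networks, the usual remedy is modular. One finds a cone for each node and takes the Cartesian product [1], [7]. Kawano and Forni [8] have turned this idea into a design method, in which a polyhedral cone and a controller are computed for each node and the network is certified from supply rates. However, product cones are a very special family. When the modular test fails, one could still search for a cone in the state space of the whole network. Section II shows that this search can succeed.

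The objective of this paper is to determine on which graphs it can succeed. Our approach has two steps. We first show that every cone preserved by the network contains special vectors, generated by the dominant dynamics of the nodes. We then take the tangent cone at these vectors and slice it along the state space of one node. Under a condition on the graph, the slice is a cone for that node.

The contributions are the following.

1. For identical minimal nodes on a graph containing an *inner path*, the modular condition is necessary for the monotonicity of all networks with nonnegative bounded gains (Theorem 4.1). The nodes may be nonlinear and multivariable, and the cone may depend on the coupling. Theorem 4.4 gives a version for heterogeneous nodes, under a spectral hypothesis and with one cone for all couplings.
2. The graph condition is exact. On every other graph, a stable two-state linear node is a counterexample, with an explicit polyhedral cone (Theorem 3.2 and Corollary 4.2).
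3. For minimal single-input single-output (SISO) linear nodes on strongly connected graphs, we characterize the monotonicity of one given network with saturating couplings, when the graph has a three-edge walk without shortcuts (Theorem 3.1). We also prove a converse to the modular dissipativity test of [8] on non-bipartite graphs (Theorem 3.3).

The results in [1], [7], [8] deduce the monotonicity of a network from that of its nodes, and [3], [9] study the stability of networks whose nodes are assumed positive. Monotonicity is characterized for orthants in [10] and for a given polyhedral cone in [8], [11]. The criteria in [5], [6] allow arbitrary cones, but concern unstructured, irreducible matrix families. To our knowledge, none of these works infers a property of the nodes from the existence of an unspecified cone for the network. Our question is analogous to the converse passivity problem [12].

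Three ideas in the proofs come from earlier work. Leading eigenvectors of positive combinations of matrix products are used in [5] to locate vectors in every invariant cone. Rank-one Jacobians are tested against the faces of a cone in [13], for reaction networks. The link between invariant cones and nonnegative impulse responses goes back to [14].

Section II presents a motivating example. Sections III and IV treat linear and nonlinear nodes, and Section V applies the results to nonlinear mass-spring systems. The proofs of the theorems are in the appendix.

**Notation and mathematical preliminaries:**

Inequalities between matrices are entrywise, $e_j$ is the $j$th canonical vector, and $\otimes$ is the Kronecker product. A cone is *proper* if it is closed, convex, pointed and solid. The dual cone $\mathcal K^*$ consists of the row vectors that are nonnegative on $\mathcal K$. We write $\pi(\mathcal K)$ for the set of matrices mapping $\mathcal K$ into itself. This set is a closed convex cone and is closed under products. A matrix $J$ is *$\mathcal K$-Metzler* if $e^{tJ}\in\pi(\mathcal K)$ for all $t\ge0$. In that case $(\lambda I-J)^{-1}=\int_0^\infty e^{-\lambda t}e^{tJ}dt\in\pi(\mathcal K)$ for large $\lambda$.

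A *node* $\Sigma=(f,B,C)$ is a system
$$\dot x=f(x)+Bu,\qquad y=Cx,\qquad (x,u,y)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^p, \tag{1}$$
with $f$ of class $C^2$ and Jacobian $\partial f$. It is *$\mathcal K$-monotone* if $x(0)-x'(0)\in\mathcal K$ and $u\ge u'$ imply $x(t)-x'(t)\in\mathcal K$ and $y(t)\ge y'(t)$, as long as both solutions exist. For closed systems, inputs and outputs are omitted. We use three standard facts about a proper cone $\mathcal K$.

- **(F1)** $J$ is $\mathcal K$-Metzler if and only if $\varphi Jx\ge0$ whenever $x\in\mathcal K$, $\varphi\in\mathcal K^*$ and $\varphi x=0$ [15]. Hence the $\mathcal K$-Metzler matrices form a closed convex cone containing $\pi(\mathcal K)$ and $\pm I$.
- **(F2)** A closed $C^1$ system is $\mathcal K$-monotone if and only if all its Jacobians are $\mathcal K$-Metzler [16, Prop. 1.5]. The node (1) is $\mathcal K$-monotone if and only if all $\partial f(x)$ are $\mathcal K$-Metzler, $B\mathbb R^m_+\subset\mathcal K$, and $C\mathcal K\subset\mathbb R^p_+$ [1].
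- **(F3)** The spectral radius of $M\in\pi(\mathcal K)$ is an eigenvalue of $M$, with a right eigenvector in $\mathcal K$ and a left eigenvector in $\mathcal K^*$ [17, Thm. 1.3.2].

For a nonempty set $\mathcal A$ of $n\times n$ matrices, $\mathcal S(\mathcal A)$ is the set of finite products of the matrices $e^{tA}$, with $A\in\mathcal A$ and $t\ge0$. Its span is the unital algebra generated by $\mathcal A$. The triple $(\mathcal A,B,C)$ is *minimal* if, as $\Phi$ ranges over $\mathcal S(\mathcal A)$, both the columns of $\Phi B$ and the rows of $C\Phi$ span a space of dimension $n$. The node is minimal if this holds for $\mathcal A=\partial f(\mathbb R^n)$. It suffices that one linearization be controllable and observable.

A minimal node is monotone with respect to some proper cone if and only if
$$C\Phi B\ge0\qquad\text{for all }\Phi\in\mathcal S(\partial f(\mathbb R^n)). \tag{2}$$
Necessity follows from (F2). For sufficiency, take the closed convex cone generated by the columns of all $\Phi B$, as in [14]. It is solid and pointed by minimality.

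Let $\Gamma$ be a directed graph on $\{1,\dots,N\}$ without self-loops. A *coupling on $\Gamma$* connects $N$ nodes through $C^2$ maps
$$u_j=W_j(y_1,\dots,y_N),\qquad \partial_{y_i}W_j\ge0,\qquad \partial_{y_i}W_j\equiv0\ \text{ unless } i\to j. \tag{3}$$
It is a *$\kappa$-coupling* if all entries of all $\partial_{y_i}W_j$ are at most $\kappa$. For identical nodes, the Jacobian of the network is
$$\operatorname{diag}\{\partial f(x_1),\dots,\partial f(x_N)\}+\sum_{i\to j}e_je_i^\top\otimes B\,\partial_{y_i}W_j\,C. \tag{4}$$
We call $\Gamma$ bipartite if its underlying undirected graph is bipartite.

**Definition 1.1.** The node satisfies the *modular condition* on $\Gamma$ with the proper cone $\mathcal K$ if $(f,B,sC)$ is $\mathcal K$-monotone, where either $s=1$, or $s=-1$ and $\Gamma$ is bipartite. ◁

The sufficiency of this condition is classical. Choose signs $\tau_j$ with $\tau_i\tau_j=s$ on every edge. The block $(j,i)$ of (4), for $i\ne j$, maps $\tau_i\mathcal K$ into $\tau_j\mathcal K$. By (F1) and (F2), the network is monotone with respect to $\tau_1\mathcal K\times\dots\times\tau_N\mathcal K$ for every coupling on $\Gamma$.

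**Definition 1.2.** A vertex is *inner* if it has an incoming edge and an outgoing edge. An *inner path* is a path $i\to j\to k$ through three distinct inner vertices. ◁

Every strongly connected graph with $N\ge3$ contains an inner path. A directed chain contains one if and only if $N\ge5$.

## II. Motivating Example: Rings of Mass-Spring Systems

Consider $\ddot q+3\dot q+2q=u$ with output $y=-\dot q$. In the coordinates $z=\dot q+2q$ and $\zeta=\dot q+q$,
$$\dot z=-z+u,\qquad \dot\zeta=-2\zeta+u,\qquad y=z-2\zeta. \tag{5}$$
This node is minimal, and its impulse response $e^{-t}-2e^{-2t}$ changes sign. By (2), it fails the modular condition on every graph.

Connect $N$ copies in a ring through $u_j=\kappa\tanh(y_{j-1})$, with indices modulo $N$. For $N=2$ and $0<\kappa\le1/9$, the ring is monotone with respect to the proper polyhedral cone
$$z_1\ge0,\qquad z_2\ge0,\qquad |\zeta_j|\le (z_1+z_2)/4,\quad j=1,2. \tag{6}$$
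To see this, multiply the variations by $e^t$ and denote them by the same letters. They satisfy $\dot z_j=u_j$, $\dot\zeta_j=-\zeta_j+u_j$ and $u_j=w_jy_{j-1}$, with $0\le w_j\le\kappa$. Put $h=z_1+z_2$, so that $|y_j|\le3h/2$ on (6). Where $z_1=0$, we have $y_2\ge z_2/2$ and thus $\dot z_1\ge0$. The case $z_2=0$ is symmetric. Where $|\zeta_j|=h/4$, the derivative of $h/4-|\zeta_j|$ is at least $(1-9\kappa)h/4\ge0$.

So a cone for the whole network can succeed where the modular test fails. One might expect this for every $N$, since weak coupling barely excites the fast states $\zeta_j$. Indeed, if $\tanh$ is replaced by the identity, the eigenvalues near $-1$ are $-1+\kappa e^{2\pi\mathrm i l/N}+O(\kappa^2)$. For small $\kappa$ the rightmost one is real and simple, so an invariant proper cone exists.

Theorem 3.1 shows that the expectation is wrong. For $N\ge3$ and every $\kappa>0$, the ring with $\tanh$ couplings is not monotone with respect to any proper cone.

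## III. Networks of Linear Systems

In this section $f(x)=Ax$ and $m=p=1$. The couplings remain nonlinear.

### A. Monotonicity under Saturating Couplings

Given weights $\omega_{ji}>0$ on the edges $i\to j$, consider the network
$$\dot x_j=Ax_j+B\sum_{i:\,i\to j}\omega_{ji}\,\psi(Cx_i),\qquad j=1,\dots,N, \tag{7}$$
where $\psi$ is of class $C^2$ and $\inf\psi'=0<\sup\psi'$.

**Theorem 3.1 (saturating couplings).** Let $(A,B,C)$ be minimal. Let $\Gamma$ be strongly connected and contain a walk $a\to i\to j\to k$ such that none of $a\to j$, $a\to k$, $i\to k$ is an edge. Then (7) is monotone with respect to some proper cone if and only if the node satisfies the modular condition on $\Gamma$. The same equivalence holds when both cones are required to be polyhedral.

*Proof.* See Appendix B. ∎

The walk may have $k=a$. It exists in every directed ring with $N\ge3$, and whenever one vertex is at directed distance three from another. If $\Gamma$ is also non-bipartite, then (7) preserves some proper cone exactly when $Ce^{At}B\ge0$ for all $t\ge0$. By [14], it preserves some proper polyhedral cone exactly when the transfer function has a positive realization. Neither condition involves the weights.

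### B. Monotone Networks of Non-Monotone Nodes

The cone (6) extends to all graphs without an inner path.

**Theorem 3.2 (non-modular cones).** Suppose that $\Gamma$ has no inner path. Let $A$ have a simple real eigenvalue $\lambda_0$ strictly to the right of its other eigenvalues, and let the transfer function have a positive residue at $\lambda_0$. Then there exist $\kappa>0$ and a proper polyhedral cone $\mathcal C$ such that the network is $\mathcal C$-monotone for every $\kappa$-coupling on $\Gamma$.

*Proof.* See Appendix C. ∎

The hypothesis makes the impulse response positive for large times and places no restriction on its transient. In particular, it holds for (5).

### C. Monotonicity and Dissipativity

For a proper polyhedral cone $\{x:Kx\ge0\}$, the test of [8, Thms. 3.2 and 3.5] with supply rate $u-\gamma y$ asks for $P$, $G$, $H$ and $v$ such that
$$\begin{gathered}KA=PK,\quad \text{off-diag}(P)\ge0,\quad G=KB\ge0,\quad C=HK,\quad H\ge0,\\ v>0,\qquad v^\top P+\gamma H<0,\qquad v^\top G\le1.\end{gathered} \tag{8}$$
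The next theorem shows that this test is exact.

**Theorem 3.3 (converse to the modular test).** Let $(A,B,C)$ be minimal, let $\Gamma$ be strongly connected and non-bipartite, and let $\gamma>0$. The following are equivalent.

1. For every coupling on $\Gamma$ with $\sum_j\partial_{y_i}W_j\le\gamma$ for all $i$, the network is incrementally exponentially stable and monotone with respect to some proper polyhedral cone.
2. Conditions (8) are feasible for some proper polyhedral cone.

*Proof.* See Appendix D. ∎

The implication from 2 to 1 is [8, Thm. 4.9]. The new part is that monotonicity of the node follows from 1. Once this is known, the existence of $v$ is a standard argument for positive systems [3], [9].

## IV. Networks of Nonlinear Systems

### A. Identical Nodes

We now allow the general nodes (1). The following is our main result.

**Theorem 4.1 (necessity of the modular condition).** Let $\Sigma$ be minimal, let $\Gamma$ contain an inner path, and let $\kappa>0$. The following are equivalent.

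1. For every $\kappa$-coupling on $\Gamma$, the network is monotone with respect to some proper cone, which may depend on the coupling.
2. $\Sigma$ satisfies the modular condition on $\Gamma$ with some proper cone $\mathcal K$.
3. There are a proper cone $\mathcal K$ and signs $\tau_j$ such that the network is $(\tau_1\mathcal K\times\dots\times\tau_N\mathcal K)$-monotone for every coupling on $\Gamma$.

Furthermore, if one proper polyhedral cone $\mathcal C$ serves for all $\kappa$-couplings, then $\mathcal K$ can be chosen polyhedral, with fewer facets than $\mathcal C$. If $f$ is linear, $\mathcal K$ can be chosen polyhedral whenever the cones in 1 are polyhedral.

*Proof.* See Appendix E. ∎

No dominance, irreducibility or stability assumption is needed. When the modular condition fails, the proof constructs one coupling, with arbitrarily small gains, for which no proper cone exists. The theorem does not say that every cone preserved by the network is a product. It says that other cones certify no further nodes.

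Combining Theorem 4.1 with Theorem 3.2, applied to (5), gives a complete classification of the graphs.

**Corollary 4.2 (graph criterion).** For a directed graph $\Gamma$ without self-loops, statements 1 and 2 of Theorem 4.1 are equivalent for all minimal nodes and all $\kappa>0$ if and only if $\Gamma$ contains an inner path.

**Remark 4.3.** Minimality cannot be dropped. Suppose that $\partial f$ is bounded, and append to each node a state $\dot\chi_j=\beta\chi_j$ that is neither driven nor measured. This leaves the matrices $C\Phi B$ unchanged. For large $\beta$, every network with a $\kappa$-coupling is monotone with respect to $\{\chi\ge0,\ |x|\le\chi_1\}$, where $x$ collects the original states. This is the lifting of a norm to a cone used in [13]. ◁

### B. Heterogeneous Nodes

Let the nodes $\Sigma_l=(f_l,B_l,C_l)$ differ, possibly in their dimensions. Let $\alpha_l(x)$ be the largest real part of an eigenvalue of $\partial f_l(x)$. We say that node $l$ *can lead* if $\sup\alpha_l>\inf\alpha_r$ for every $r\ne l$.

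**Theorem 4.4 (heterogeneous nodes).** Let all nodes be minimal, let $\kappa>0$, and suppose that one proper cone $\mathcal C$ makes the network monotone for every $\kappa$-coupling on $\Gamma$. Let $i\to j\to k$ be a path through distinct vertices such that $i$ and $k$ can lead. Then $(f_j,B_j,C_j)$ or $(f_j,B_j,-C_j)$ is monotone with respect to a proper cone $\mathcal K$. If $\mathcal C$ is polyhedral, $\mathcal K$ can be chosen polyhedral with fewer facets.

*Proof.* See Appendix F. ∎

## V. Example: Nonlinear Mass-Spring System

We take the controlled mass-spring system of [8, Sec. V], with spring force $\sin x_1$, and add a velocity term to its output:
$$\dot x_1=x_2,\qquad \dot x_2=-\sin x_1-6x_1-6x_2+u,\qquad y=x_1+\theta x_2. \tag{9}$$
The node is minimal for every $\theta$. Indeed, every linearization is controllable, and the line $\ker C$ is not invariant under all the Jacobians.

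Let $\nu=3-\sqrt2$, so that $\nu^2-6\nu+7=0$. In the coordinates $\delta z=(\delta x_1,\ \nu\,\delta x_1+\delta x_2)$, the variational system reads
$$\dot{\delta z}=\begin{bmatrix}-\nu&1\\1-\cos x_1&\nu-6\end{bmatrix}\delta z+\begin{bmatrix}0\\1\end{bmatrix}\delta u,\qquad \delta y=\begin{bmatrix}1-\theta\nu&\theta\end{bmatrix}\delta z .$$
For $0\le\theta\le1/\nu$ this system is positive, so (9) is monotone. For any other $\theta$, consider the linearization at $x_1=0$. Its impulse response starts at $\theta$ and has the sign of $1-\theta\nu$ for large times, so it changes sign. Hence (2) fails for both $C$ and $-C$.

Fix any graph with an inner path and any $\kappa>0$. By Theorem 4.1, all networks of (9) with $\kappa$-couplings are monotone, each in some order, if and only if
$$0\le\theta\le(3+\sqrt2)/7\approx0.63 .$$
A search over all proper cones in $\mathbb R^{2N}$ is thus settled by a planar computation.

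## VI. Conclusion

We have characterized the graphs on which the modular condition is necessary for the monotonicity of networks of identical minimal nodes, over all couplings with nonnegative bounded gains. When the graph has an inner path, a cone computed for the whole network certifies no node that a product cone cannot. On every other graph, it can.

Our necessity results use constant cones and couplings whose gains can approach zero. They do not cover gains bounded away from zero, diffusive couplings, or state-dependent cones. The converse to the dissipativity test is proved only for SISO linear nodes.

## Appendix

### A. Two Lemmas

The first lemma extracts a cone for a node from a cone for the network.

**Lemma A.1.** Let $(\mathcal A,B,C)$ be minimal, $\mathcal C\subset\mathbb R^d$ a proper cone, $\iota:\mathbb R^n\to\mathbb R^d$ a linear map, and $U\neq\{0\}$ a subspace spanned by $\mathcal C\cap U$. Suppose that there are signs $\sigma,\sigma'$ such that:

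- (a) for each $A\in\mathcal A$, there is a $\mathcal C$-Metzler $J$ with $JU\subset U$ and $J\iota=\iota A$;
- (b) for each column $b$ of $B$, there are a $\mathcal C$-Metzler $J$ and $v\in\mathcal C\cap U$ with $Jv-\sigma\iota b\in U$;
- (c) for each row $c$ of $C$, the row $\sigma'c$ is a limit of rows $\varphi\iota$, where $\varphi\in\mathcal C^*$ vanishes on $U$.

Then there is a proper cone $\mathcal K$ such that every $A\in\mathcal A$ is $\mathcal K$-Metzler, $B\mathbb R^m_+\subset\mathcal K$, and $\sigma\sigma'C\mathcal K\subset\mathbb R_+^p$. If $\mathcal C$ is polyhedral, then $\mathcal K$ is polyhedral with fewer facets.

*Proof.* Define the closed convex cones
$$T=\overline{\mathcal C+U},\qquad \mathcal K=\{x:\sigma\iota x\in T\}.$$
For $J$ as in (a), we have $e^{tJ}T\subset T$ and $e^{tJ}\iota=\iota e^{tA}$. Hence $\mathcal K$ is invariant under $\mathcal S(\mathcal A)$.

For $J$ and $v$ as in (b), we have $(e^{tJ}v-v)/t\in\mathcal C+U$ for $t>0$. Thus $Jv\in T$, and so $b\in\mathcal K$. Each $\varphi$ in (c) is nonnegative on $T$, so $\sigma\sigma'c$ is nonnegative on $\mathcal K$.

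The cone $\mathcal K$ contains all $\Phi b$ with $\Phi\in\mathcal S(\mathcal A)$, so it is solid. If $\pm x\in\mathcal K$, then $C\Phi x=0$ for all $\Phi$, so $x=0$. Thus $\mathcal K$ is proper.

Finally, let $\mathcal C$ be polyhedral, and take $\bar v\ne0$ in the interior of $\mathcal C\cap U$ relative to $U$. Then $\mathcal C+U=\mathcal C+\mathbb R\bar v$. This set is defined by the facet inequalities of $\mathcal C$ that are active at $\bar v$. Since $\mathcal C$ is pointed, at least one facet inequality is not active. ∎

The second lemma produces the subspace $U$ for identical nodes. Let $(\mathcal A,B,C)$ be minimal, and put $\mathcal S=\mathcal S(\mathcal A)$ and $\mathbb A=\operatorname{span}\mathcal S$. Let $\mathcal C\subset\mathbb R^N\otimes\mathbb R^n$ be a proper cone such that $I\otimes A$ is $\mathcal C$-Metzler for all $A\in\mathcal A$.

A *link* is a pair $(g,h)$ of nonzero vectors in $\mathbb R^N$, with $h^\top g=0$, having the following property. For every column $b$ of $B$ and row $c$ of $C$, there are $A_*\in\mathbb A$ and $w>0$ such that
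$$J=I\otimes A_*+w\,gh^\top\otimes bc \tag{10}$$
is $\mathcal C$-Metzler. Since $(gh^\top)^2=0$, for large $\lambda$ and $R=(\lambda I-A_*)^{-1}\in\mathbb A$ we have
$$(\lambda I-J)^{-1}=I\otimes R+w\,gh^\top\otimes RbcR\in\pi(\mathcal C). \tag{11}$$

**Lemma A.2.** In this setting, there are a nonzero column $\xi$, a nonzero row $\eta$, a sign $s$, and a sign $\varepsilon(g,h)$ for each link, with the following properties.

1. $\varepsilon(g,h)\,g\otimes\xi\in\mathcal C$ and $\varepsilon(g,h)\,h^\top\otimes\eta\in\mathcal C^*$.
2. If $(g,h)$ and $(g',h')$ are links with $h'^\top g>0$, then $\varepsilon(g',h')=s\,\varepsilon(g,h)$.
3. Suppose that there are links $(g_l,h_l)$, $l=0,\dots,3$, such that
$$h_1^\top g_0>0,\quad h_2^\top g_1>0,\quad h_3^\top g_2>0,\qquad h_2^\top g_0=h_3^\top g_0=h_3^\top g_1=0. \tag{12}$$
Then the conclusion of Lemma A.1 holds with $\sigma\sigma'=s$.

*Proof.* Let $\mathcal P$ be the convex cone generated by $\mathcal S$. It is closed under products, it spans $\mathbb A$, and $I\otimes\mathcal P\subset\pi(\mathcal C)$. Fix $M$ in the interior of $\mathcal P$ relative to $\mathbb A$. By (F3) applied to $I\otimes M$, the spectral radius $\rho$ of $M$ is an eigenvalue of $M$. Let $r\ge1$ be the order of the pole of $Q_\mu=(\mu I-M)^{-1}$ at $\rho$, and put
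$$\Pi=\lim_{\mu\downarrow\rho}(\mu-\rho)^rQ_\mu\ne0 .$$
Then $\Pi M=\rho\Pi$, and $\Pi\in\overline{\mathcal P}$ by the Neumann series.

By minimality, there are $\Phi_1,\Phi_2\in\mathcal S$, a column $b$ and a row $c$ such that $c\Phi_2\Pi\Phi_1b\ne0$. Let $s$ be the sign of this number, and set
$$\xi=\Pi\Phi_1b,\qquad \eta=c\Phi_2\Pi .$$

*Statement 1.* Fix a link and take (11) for this $b$ and $c$. Write $b_\lambda=\Phi_1Rb$ and $c_\lambda=cR\Phi_2$. For small $\delta>0$, the matrix $M-(\delta/w)\Phi_1R\Phi_2$ belongs to $\mathcal P$. Multiply (11) by $(\delta/w)I\otimes\Phi_1$ on the left and by $I\otimes\Phi_2$ on the right. Adding $I\otimes(M-(\delta/w)\Phi_1R\Phi_2)$ gives
$$I\otimes M+\delta\,gh^\top\otimes b_\lambda c_\lambda\in\pi(\mathcal C).$$
Since $gh^\top$ is nilpotent, this matrix has spectral radius $\rho$. Its resolvent at $\mu>\rho$ is therefore in $\pi(\mathcal C)$:
$$I\otimes Q_\mu+\delta\,gh^\top\otimes Q_\mu b_\lambda c_\lambda Q_\mu\in\pi(\mathcal C). \tag{13}$$
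Multiply by $(\mu-\rho)^{2r}/\delta$ and let $\mu\downarrow\rho$. The first term vanishes, leaving $gh^\top\otimes\Pi b_\lambda c_\lambda\Pi\in\pi(\mathcal C)$. Now multiply by $\lambda^2$ and let $\lambda\to\infty$. Since $\lambda R\to I$,
$$(g\otimes\xi)(h^\top\otimes\eta)\in\pi(\mathcal C).$$
As $\mathcal C$ is solid, $h^\top\otimes\eta$ is nonzero at some point of $\mathcal C$. Let $\varepsilon(g,h)$ be its sign there. Then $\varepsilon(g,h)g\otimes\xi\in\mathcal C$. As $\mathcal C$ is pointed, $h^\top\otimes\eta$ cannot take the opposite sign on $\mathcal C$. This proves 1.

*Statement 2.* Put $\varepsilon'=\varepsilon(g',h')$, and multiply (13) on the left by $\varepsilon'h'^\top\otimes\eta\in\mathcal C^*$. Since $\eta Q_\mu=\eta/(\mu-\rho)$, we obtain
$$\varepsilon'\left[h'^\top\otimes\eta+\delta\,(h'^\top g)(\eta b_\lambda)\,h^\top\otimes c_\lambda Q_\mu\right]\in\mathcal C^* .$$
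Multiply by $(\mu-\rho)^r/\delta$ and let $\mu\downarrow\rho$. Then multiply by $\lambda^2$ and let $\lambda\to\infty$. The number $\eta\Phi_1b$ has sign $s$, so $\varepsilon's\,h^\top\otimes\eta\in\mathcal C^*$. Since $\mathcal C^*$ is pointed, $\varepsilon's=\varepsilon(g,h)$.

*Statement 3.* Write $\varepsilon_l=\varepsilon(g_l,h_l)$. We apply Lemma A.1 with
$$\iota x=g_1\otimes x,\qquad U=g_0\otimes\mathbb A\xi .$$
The subspace $U$ is spanned by the vectors $\varepsilon_0g_0\otimes\Phi\xi\in\mathcal C$, with $\Phi\in\mathcal S$. Condition (a) holds with $J=I\otimes A$.

For (b), use minimality to fix $\Phi\in\mathcal S$ and a row $c_0$ with $c_0\Phi\xi\ne0$. Put $v=\varepsilon_0g_0\otimes\Phi\xi$. Given any column $b$, take $J$ from (10) for the link $(g_1,h_1)$ and the pair $(b,c_0)$. Then
$$Jv=\varepsilon_0g_0\otimes A_*\Phi\xi+w\varepsilon_0(h_1^\top g_0)(c_0\Phi\xi)\,\iota b .$$
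The first term lies in $U$. After a positive rescaling of $v$, (b) holds with $\sigma=\operatorname{sign}(\varepsilon_0c_0\Phi\xi)$, which does not depend on $b$.

For (c), fix $\Phi'\in\mathcal S$ and a column $b_0$ such that $\eta'=\eta\Phi'$ satisfies $\eta'b_0\ne0$. Then $\varepsilon_3h_3^\top\otimes\eta'\in\mathcal C^*$. Given any row $c$, multiply this covector by (11) for the link $(g_2,h_2)$ and the pair $(b_0,c)$. The result is
$$\varphi_\lambda=\varepsilon_3\left[h_3^\top\otimes\eta'R+w(h_3^\top g_2)(\eta'Rb_0)\,h_2^\top\otimes cR\right]\in\mathcal C^* .$$
By (12), $\varphi_\lambda$ vanishes on $U$, and
$$\lambda^2\varphi_\lambda\iota\to w\varepsilon_3(h_3^\top g_2)(h_2^\top g_1)(\eta'b_0)\,c\qquad(\lambda\to\infty).$$
Thus (c) holds with $\sigma'=\operatorname{sign}(\varepsilon_3\eta'b_0)$, which does not depend on $c$.

Lemma A.1 now implies $\sigma\sigma'C\Phi B\ge0$ for all $\Phi\in\overline{\mathcal P}$. Taking $\Phi=\Phi_2\Pi\Phi_1$ gives $\sigma\sigma'=s$. ∎

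### B. Proof of Theorem 3.1

Sufficiency was shown after Definition 1.1. Conversely, let (7) be $\mathcal C$-monotone. Put $g_l=\sum_{j:\,l\to j}\omega_{jl}e_j$, which is nonzero by strong connectivity. The Jacobians of (7) are
$$I\otimes A+\sum_l\psi'(Cx_l)\,g_le_l^\top\otimes BC .$$
The outputs $Cx_l$ can be assigned independently, and $\inf\psi'=0$. By the closedness in (F1), $I\otimes A$ is $\mathcal C$-Metzler. So is $I\otimes A+w\,g_le_l^\top\otimes BC$, for every $l$ and every positive value $w$ of $\psi'$. Hence each $(g_l,e_l)$ is a link for $\mathcal A=\{A\}$.

The links of the vertices $a,i,j,k$, in this order, satisfy (12). By Lemma A.2, $(A,B,sC)$ is monotone with respect to a proper cone, which is polyhedral if $\mathcal C$ is. For each edge $l\to l'$, statement 2 of the lemma gives $\varepsilon(g_{l'},e_{l'})=s\,\varepsilon(g_l,e_l)$. If $s=-1$, these signs define a bipartition of $\Gamma$. ∎

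### C. Proof of Theorem 3.2

*Normalization.* Subtracting $\lambda_0I$ from the network Jacobians does not affect (F1). A positive scaling of $C$ only rescales $\kappa$. In suitable coordinates, it therefore suffices to find a cone that is invariant for
$$\dot z_j=u_j,\quad \dot\zeta_j=A'\zeta_j+B'u_j,\quad y_j=z_j+C'\zeta_j,\quad u_j=\sum_{i:\,i\to j}w_{ji}y_i, \tag{14}$$
for all $w_{ji}\in[0,\kappa]$, where $A'$ is Hurwitz.

For small $t>0$, the matrix $I+tA'$ is a strict contraction in some norm, and hence in a nearby polyhedral norm $\|\cdot\|$. By convexity, and after scaling this norm, there are $\mu>0$ and $c\ge1$ such that
$$D^+\|\zeta_j\|\le-\mu\|\zeta_j\|+|u_j|,\qquad |C'\zeta_j|\le c\|\zeta_j\| ,$$
where $D^+$ is the right derivative along (14). Put
$$\delta=\frac1{4c},\qquad \epsilon=\frac{\mu\delta}{2(N+1)},\qquad \kappa=\frac\epsilon N .$$

*The cone.* A *source* is a vertex without incoming edges. A *sink* is a vertex that is neither a source nor inner. Since there is no inner path, we have:

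$(\ast)$ If $i\to j$ and both vertices are inner, then every in-neighbor of $i$ is a source or is $j$.

In particular, distinct 2-cycles are disjoint. Partition the inner vertices into *classes*, namely the 2-cycles and the remaining singletons.

Let $z_0$ be the sum of $z_a$ over the sources, and let $Z$ be the sum of $z_j$ over the non-sinks. For inner $j$, define
$$h_j=z_j+z_0+\sum_{i\text{ inner},\ i\to j}z_i,\qquad q_j=z_j-\|\zeta_j\|,$$
and put $Q=\sum_{\text{classes }E}\min_{j\in E}q_j$. Define $\mathcal C$ by
$$\begin{aligned}
&\|\zeta_a\|\le\delta z_a &&\text{for sources }a,\\
&z_j\ge z_0,\quad \|\zeta_j\|\le\delta h_j &&\text{for inner }j,\\
&\|\zeta_k\|\le Z,\quad z_k+Q\ge0 &&\text{for sinks }k.
\end{aligned} \tag{15}$$
Each constraint has the form $\chi\ge0$, where $\chi$ is a minimum of finitely many linear functions. Hence $\mathcal C$ is polyhedral.

If $\pm x\in\mathcal C$, then $z_j=0$ at all non-sinks. This forces $\zeta=0$, then $Q=0$, and then $z_k=0$ at the sinks. So $\mathcal C$ is pointed. All constraints are strict when $\zeta=0$, $z_j=N+1$ at inner vertices, and $z_j=1$ elsewhere. So $\mathcal C$ is solid.

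By (F1), it remains to show that $D^+\chi\ge0$ at every point of $\mathcal C$ where $\chi=0$. On $\mathcal C$, we have $y_a\ge0$ for sources. For inner $i$ we have $|y_i-z_i|\le h_i/4$, so
$$h_i\le4z_i\ \Longrightarrow\ y_i\ge0. \tag{16}$$

*Norm constraints.* At a source, $u_a=0$, so $D^+(\delta z_a-\|\zeta_a\|)\ge0$.

Let $j$ be inner. By $(\ast)$, $h_i\le h_j$ for each inner in-neighbor $i$ of $j$. Thus $|y_i|\le2h_j$ for every in-neighbor $i$, and $|u_j|\le2\epsilon h_j$. The same bound at the inner in-neighbors gives $|u_i|\le2\epsilon h_i\le2\epsilon h_j$, so $\dot h_j\ge-2N\epsilon h_j$. Where $\|\zeta_j\|=\delta h_j$,
$$D^+(\delta h_j-\|\zeta_j\|)\ge(\mu\delta-2\epsilon-2N\epsilon\delta)h_j\ge0 .$$

Similarly, $|y_i|\le2Z$ at all non-sinks, so $|u_j|\le2\epsilon Z$ at all vertices. Where $\|\zeta_k\|=Z$ for a sink $k$,
$$D^+(Z-\|\zeta_k\|)\ge(\mu-2\epsilon-2N\epsilon)Z\ge0 .$$

*The constraint $z_j\ge z_0$.* Note that $\dot z_0=0$, and suppose $z_j=z_0$. For each inner in-neighbor $i$ of $j$, $(\ast)$ gives $h_i\le z_i+z_0+z_j\le3z_i$. By (16), $y_i\ge0$. Hence $\dot z_j=u_j\ge0$.

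*The constraint $z_k+Q\ge0$.* Write $y^-=\max\{0,-y\}$. If $j$ is inner and $u_j\ge0$, then
$$D^+q_j\ge\mu\|\zeta_j\|\ge(\mu/c)\,y_j^- . \tag{17}$$
If $\{j\}$ is a class, then $(\ast)$ shows that each inner in-neighbor $i$ of $j$ is fed only by sources. Hence $h_i\le2z_i$, so $u_j\ge0$ by (16), and (17) applies.

If $\{i,j\}$ is a class, then $(\ast)$ gives $h_i=h_j=h:=z_i+z_j+z_0$. Suppose that $j$ attains the minimum, so $q_j\le q_i$. Then $z_j\le z_i+h/4$. Together with $z_0\le z_i$, this gives $h\le4z_i$. Therefore $y_i\ge0$ and $u_j\ge0$, and (17) yields $D^+q_j\ge(\mu/c)(y_i^-+y_j^-)$.

Summing over the classes gives
$$D^+Q\ge(\mu/c)\sum_{j\text{ inner}}y_j^- .$$
At a sink, $\dot z_k\ge-\kappa\sum_{j\text{ inner}}y_j^-$. Since $\kappa\le\mu/c$, we conclude that $D^+(z_k+Q)\ge0$. ∎

### D. Proof of Theorem 3.3

The implication from 2 to 1 is [8, Thm. 4.9] with supply rate $u-\gamma y$.

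Assume 1. The graph has $N\ge3$, so it contains an inner path. Every $(\gamma/N)$-coupling is admissible in 1. By Theorem 4.1, the node is monotone with respect to a proper polyhedral cone $\mathcal K=\{x:Kx\ge0\}$, where $K$ has no zero row. By [8, Thm. 3.2], there are $P$, $G$ and $H$ satisfying the first line of (8).

Choose a column-stochastic matrix $W_0$ supported on the edges of $\Gamma$, and take the coupling $u=\gamma W_0y$. By 1, the matrix $I\otimes A+\gamma W_0\otimes BC$ is Hurwitz. Since $1$ is an eigenvalue of $W_0$, the matrix $\bar A=A+\gamma BC$ is Hurwitz too.

The matrix $\bar P=P+\gamma GH$ has nonnegative off-diagonal entries and satisfies $K\bar A=\bar PK$. For $x_0\in\operatorname{int}\mathcal K$, the vector $x_1=\int_0^\infty e^{\bar At}x_0\,dt$ also lies in $\operatorname{int}\mathcal K$. Thus $Kx_1>0$ and $\bar PKx_1=-Kx_0<0$. It follows that $\bar P$ is Hurwitz and that $v^\top\bar P<0$ for some $v>0$ [2]. Since $G\ge0$ and $G\ne0$, we can scale $v$ so that $v^\top G=1$. This gives the second line of (8). ∎

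### E. Proof of Theorem 4.1

The implication from 2 to 3 was shown after Definition 1.1, and 3 clearly implies 1. We prove the remaining assertions in three steps.

*Step 1: the cone and the sign.* Let $\mathcal A$ and $\mathcal C$ be as in Lemma A.2, and suppose that $(e_j,e_i)$ is a link for every edge $i\to j$. Extend an inner path to a walk $a\to i\to j\to k\to a'$. The links of its four edges satisfy (12), because $i,j,k$ are distinct. Lemma A.2 provides a proper cone $\mathcal K$ and a sign $s$. In particular,
$$sC\Phi B\ge0\qquad\text{for all }\Phi\in\mathcal S(\mathcal A). \tag{18}$$

We claim that $\Gamma$ is bipartite if $s=-1$. Give each edge the sign of its link. By statement 1 of the lemma and the pointedness of $\mathcal C$ and $\mathcal C^*$, edges with a common head or a common tail have equal signs. If $j$ has outgoing edges, let $\tau_j$ be their sign. If $j$ has only incoming edges, let $\tau_j$ be $s$ times their sign. Put $\tau_j=1$ at isolated vertices. By statement 2 of the lemma, $\tau_j=s\tau_i$ on every edge $i\to j$. This proves the claim.

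*Step 2: one cone for all couplings.* Suppose that $\mathcal C$ serves for all $\kappa$-couplings, and take $\mathcal A=\partial f(\mathbb R^n)$. Evaluate (4) at states with $x_1=\dots=x_N$. The zero coupling shows that $I\otimes A$ is $\mathcal C$-Metzler for all $A\in\mathcal A$. The linear couplings with a single nonzero gain $\kappa$ show that every edge gives a link. Step 1 now yields statement 2 of the theorem, together with the assertion on facets.

*Step 3: cones depending on the coupling.* Let $\mathcal A=\{\partial f(x^1),\dots,\partial f(x^L)\}$ be any finite set that spans the same linear space as all the Jacobians. Then $(\mathcal A,B,C)$ is minimal, and every Jacobian lies in $\mathbb A$. We construct one coupling to which Step 1 applies.

Let $\nu$ range over the triples formed by an edge $i\to j$, a column $b_\beta$ of $B$, and a nonzero row $c_\alpha$ of $C$. Choose $\bar x$ with $c_\alpha\bar x\ne0$ for all nonzero rows. Choose distinct numbers $\theta_\nu$ such that no $\theta_\nu c_\alpha\bar x$ equals any $c_\alpha x^l$.

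For each $\nu=(i\to j,\beta,\alpha)$, take a smooth function $\psi_\nu$ with $0\le\psi_\nu'\le\kappa$ and
$$\psi_\nu'(\theta_\nu c_\alpha\bar x)=\kappa,\qquad \psi_\nu'(\theta_{\nu'}c_\alpha\bar x)=0\ \ (\nu'\ne\nu),\qquad \psi_\nu'(c_\alpha x^l)=0\ \ (l=1,\dots,L).$$
Let the $\beta$th entry of $W_j$ be the sum of $\psi_\nu(y_{i,\alpha})$ over the triples with this $j$ and $\beta$. This is a $\kappa$-coupling. When all nodes are at $x^l$, the Jacobian (4) equals $I\otimes\partial f(x^l)$. When all nodes are at $\theta_\nu\bar x$, it equals
$$I\otimes\partial f(\theta_\nu\bar x)+\kappa\,e_je_i^\top\otimes b_\beta c_\alpha .$$
For a zero row of $C$, (10) holds with any $A_*\in\mathcal A$. Hence Step 1 applies to every proper cone for which this one network is monotone.

Now assume statement 1 and suppose that statement 2 fails. By (2), some $C\Phi B$ has a negative entry. If $\Gamma$ is bipartite, some $C\Phi'B$ also has a positive entry. These products involve finitely many Jacobians, which we include in $\mathcal A$. Step 1 gives (18), with $s=1$ or with $\Gamma$ bipartite, and both cases are contradictory. Thus 1 implies 2.

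Finally, if $f(x)=Ax$, then $\mathcal A=\{A\}$ contains every Jacobian. A polyhedral cone for the coupling just constructed therefore gives a polyhedral $\mathcal K$ by Step 1. ∎

### F. Proof of Theorem 4.4

Let $\iota_l$ be the inclusion of the state space of node $l$ into that of the network, and let $\mathcal S_l=\mathcal S(\partial f_l(\mathbb R^{n_l}))$. The zero coupling shows that all matrices $J_0=\operatorname{diag}\{\partial f_l(x_l)\}$ are $\mathcal C$-Metzler.

Since $i$ can lead, the states can be chosen so that only block $i$ of $e^{J_0}$ attains the spectral radius. By (F3), $\iota_i\xi\in\mathcal C$ for some $\xi\ne0$. In the same way, $\eta\iota_k^\top\in\mathcal C^*$ for some $\eta\ne0$. Applying products of the block diagonal matrices $e^{tJ_0}$ gives
$$\iota_i\Phi\xi\in\mathcal C\quad(\Phi\in\mathcal S_i),\qquad \eta\Phi'\iota_k^\top\in\mathcal C^*\quad(\Phi'\in\mathcal S_k).$$

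We apply Lemma A.1 to node $j$, with $\iota=\iota_j$ and $U=\operatorname{span}\{\iota_i\Phi\xi:\Phi\in\mathcal S_i\}$. The matrices $J_0$ give (a). Fix one of them for the rest of the proof.

For (b), fix $\Phi\in\mathcal S_i$ and a row $c_0$ of $C_i$ with $c_0\Phi\xi\ne0$. For each column $b$ of $B_j$, the matrix $J=J_0+\kappa\,\iota_jbc_0\iota_i^\top$ is $\mathcal C$-Metzler, and
$$J\iota_i\Phi\xi-\kappa(c_0\Phi\xi)\,\iota_jb\in U .$$
So (b) holds with $\sigma=\operatorname{sign}(c_0\Phi\xi)$.

For (c), fix $\Phi'\in\mathcal S_k$ and a column $b_0$ of $B_k$ such that $\eta'=\eta\Phi'$ satisfies $\eta'b_0\ne0$. For each row $c$ of $C_j$, the matrix $J'=J_0+\kappa\,\iota_kb_0c\,\iota_j^\top$ is $\mathcal C$-Metzler. With $R_l=(\lambda I-\partial f_l(x_l))^{-1}$ and $\lambda$ large,
$$\varphi_\lambda=\eta'\iota_k^\top(\lambda I-J')^{-1}=\eta'R_k\iota_k^\top+\kappa(\eta'R_kb_0)\,cR_j\iota_j^\top\in\mathcal C^* .$$
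This covector vanishes on $U$, and $\lambda^2\varphi_\lambda\iota_j\to\kappa(\eta'b_0)c$ as $\lambda\to\infty$. So (c) holds with $\sigma'=\operatorname{sign}(\eta'b_0)$. Lemma A.1 and (F2) complete the proof. ∎

## References

[1] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, no. 10, 2003.

[2] A. Rantzer, "Scalable control of positive systems," *Eur. J. Control*, vol. 24, 2015.

[3] W. M. Haddad, V. Chellaboina, and Q. Hui, *Nonnegative and Compartmental Dynamical Systems*. Princeton Univ. Press, 2010.

[4] D. Kousoulidis and F. Forni, "An optimization approach to verifying and synthesizing K-cooperative systems," arXiv:1911.07796.

[5] T. Mejstrik and V. Yu. Protasov, "Constructive solution of the common invariant cone problem," arXiv:2505.01229.

[6] V. Yu. Protasov, "When do several linear operators share an invariant cone?" *Linear Algebra Appl.*, vol. 433, 2010.

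[7] Y. Kawano and F. Forni, "Scalable control design for K-positive linear systems," arXiv:2001.09451.

[8] Y. Kawano and F. Forni, "$\mathcal K$-monotonicity and feedback synthesis for incrementally stable networks," arXiv:2207.09828.

[9] Y. Ebihara, D. Peaucelle, and D. Arzelier, "Analysis and synthesis of interconnected positive systems," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[10] E. D. Sontag, "Monotone and near-monotone biochemical networks," *Syst. Synth. Biol.*, vol. 1, 2007.

[11] S. Jafarpour and S. Coogan, "Monotonicity and contraction on polyhedral cones," arXiv:2210.11576.

[12] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[13] A. Duvall, M. A. Al-Radhawi, D. D. Jatkar, and E. Sontag, "Interplay between contractivity and monotonicity for reaction networks," arXiv:2404.18734.

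[14] Y. Ohta, H. Maeda, and S. Kodama, "Reachability, observability, and realizability of continuous-time positive systems," *SIAM J. Control Optim.*, vol. 22, no. 2, 1984.

[15] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, no. 4, 1970.

[16] S. Walcher, "On cooperative systems with respect to arbitrary orderings," *J. Math. Anal. Appl.*, vol. 263, 2001.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
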